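# The Degree of Multi-Relevance: Polynomial Hamiltonians for the $\phi^4$ Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kline and Palmer found that the vertex expansion has no good polynomial truncation for a coalesced mixture of two randomly oriented $\phi^4$ models. We ask how far this failure extends, by seeking the least degree of *any* polynomial Hamiltonian in the same $N$ variables that reproduces the mixture in total variation as $N\to\infty$. For equal couplings in the symmetric phase, this degree is exactly eight when the separation is $O(N^{1/4})$. It is four precisely when the separation is much larger than $N^{1/2}$. In between it is six, provided the bare mass is large. At zero separation in the same phase, the optimal error at degree $8j$ is of order $N^{1/2-j}$. At zero separation, degree eight also suffices in the critical and ordered regimes, and degree sixteen suffices for any fixed number of components with arbitrary couplings.

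---

Renormalization group (RG) ideas are increasingly applied to high-dimensional data with no spatial structure [1,2]. Kline and Palmer [3] identified a difficulty for this program. A mixture of polynomial Boltzmann weights carries one RG flow per component, a property they call multi-relevance. For two $\phi^4$ models with a common center, they expanded the total energy about that center. Power counting kept the vertices through sixth order, and one of the four relevant parameters was lost. They concluded that this approach offers no good polynomial truncation.

That calculation tests one expansion point and one small family of tensors. Could a sextic Hamiltonian succeed if all its coefficients were free? Or does every finite degree fail? We show that, for equal couplings in the symmetric phase, both answers are no. The negative conclusion of [3] extends to every polynomial of degree at most seven, and it cannot be extended to degree eight.

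Earlier approximation results do not settle this question. In fixed dimension, smooth densities can be fitted by exponentials of polynomials of growing degree [4]. For high-dimensional Gaussian mixtures, there are piecewise polynomial approximations to the score [5] and approximations by sums of Gaussians times squared polynomials [6]. Both use several pieces, with degrees that grow with the accuracy. Mixtures of lattice Gibbs measures with different interactions are non-Gibbsian [7], but that obstruction concerns locality, which is absent here. In the converse direction, mean-field measures can be decomposed into mixtures [8,9].

We use the model of [3] with the UV scale set to one. Fix $\alpha>0$, $g>0$ and $u\in\mathbb R$. For $z\in\{A,B\}$ and $\phi\in\mathbb R^N$, let

$$\mathcal H_z(\phi+s_z)=\tfrac12\phi\cdot(K^z+u)\phi+\frac{g}{4N}|\phi|^4. \tag{1}$$

The matrices $K^z$ have eigenvalues $\lambda_i=(i/N)^{1/\alpha}$ and independent Haar-distributed eigenbases. The centers are $s_A=-s_B=\sigma e$, where $e$ is a fixed unit vector. The separation $|s|=2\sigma$ may depend on $N$. With $P_z\propto e^{-\mathcal H_z}$, the mixture is $P=\frac12(P_A+P_B)$.

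The *symmetric phase* is $u>u_c=-g\int_0^1t^{-1/\alpha}dt$. In the notation of [3], $u=u_2/\Lambda$ and $g=Nu_4/6\Lambda^2$, so the couplings in Fig. 1 of that paper lie in this phase.

The best error at degree $d$ is

$$E_d=\inf\Big\{\|e^{-H}-P\|_1:\ H\text{ a polynomial on }\mathbb R^N,\ \deg H\le d,\ \textstyle\int e^{-H}=1\Big\}. \tag{2}$$

The coefficients of $H$ are unrestricted and may depend on $K^A$ and $K^B$. Limits are in probability as $N\to\infty$. Lower bounds hold with probability tending to one, and $c>0$ is independent of $N$.

**Theorem 1.** *In the symmetric phase of (1):*

*(a) $E_8\to0$ and $E_3\ge c$ for every sequence of separations.*

*(b) If $|s|=O(N^{1/4})$, then $E_7\ge c$. There is a constant $u_0(\alpha)$ such that $E_6\to0$ whenever $u\ge u_0(\alpha)$ and $|s|/N^{1/4}\to\infty$.*

*(c) If $|s|=O(N^{1/2})$, then $E_5\ge c$. If $|s|/N^{1/2}\to\infty$, then $E_4\to0$.*

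The coalescence transition of [3], where a linear classifier begins to recover the label $z$, occurs at $|s|$ of order one. The least degree does not change there.

**Theorem 2.** *Let $s=0$ in (1).*

*(a) In the symmetric phase, for each fixed $j\ge1$, we have $E_{8j}\ge cN^{1/2-j}$ and $E_{8j}=O_P(N^{1/2-j})$.*

*(b) For every $u$, including $u\le u_c$, we have $E_8=O_P(N^{-1/2}\log^{3/2}N)$.*

*(c) In the symmetric phase, let $\Pi$ be a linear map onto $\mathbb R^n$ with $n=o(N)$, possibly depending on $K^A$ and $K^B$. Suppose the label remains inferable, meaning $\int\min(\Pi P_A,\Pi P_B)\to0$. Then $\|e^{-H}-\Pi P\|_1\ge c$ for every normalized polynomial Hamiltonian $H$ of degree at most seven on $\mathbb R^n$.*

Part (c) is a rigorous form of the assertion in [3] that coarse-graining does not remove multi-relevance. Adding components, on the other hand, cannot force the degree to grow without bound.

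**Theorem 3.** *Take any fixed number of components of the form (1), centered at the origin, with independent Haar eigenbases. Allow each its own $\alpha_z>0$, $g_z>0$ and $u_z\in\mathbb R$, and allow arbitrary mixture weights. Then $E_{16}\to0$.*

The proofs are in the Supplemental Material. Here we explain where the number eight comes from. Let $m>-\lambda_1$ solve the usual large-$N$ gap equation [10],

$$m=u+g\rho,\qquad \rho=\frac1N\sum_i\frac1{\lambda_i+m}. \tag{3}$$

Put $M_z=K^z+m$ and $G_z=M_z^{-1}$. Let $\gamma_z$ be the Gaussian density with mean $s_z$ and covariance $G_z$. Completing the square gives the exact formula

$$P_z=\gamma_ze^{-U_z}/\zeta,\qquad U_z=\frac g{4N}\big(|\phi-s_z|^2-N\rho\big)^2, \tag{4}$$

where $\zeta\le1$ is the normalizing constant. Also put

$$\mu=\tfrac1N\operatorname{Tr}M_z,\qquad \ell=\tfrac N4(\mu\rho-1),\qquad G(x)=\tfrac{1+x}2G_A+\tfrac{1-x}2G_B .$$

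The constant $\ell$ is of order $N$.

At $s=0$, consider the quadratic order parameter $x=\phi\cdot(K^B-K^A)\phi/4\ell$. The total energy is

$$\tfrac12(\mathcal H_A+\mathcal H_B)-\log(2\cosh\ell x). \tag{5}$$

Its Taylor series at the origin converges only for $|x|$ of order $1/N$. Typical states instead have $x=\pm1+O(N^{-1/2})$, where the last term of (5) is essentially $-\ell|x|$.

On this fluctuation scale a replacement for $-\ell|x|$ must have the right value, slope *and curvature* at both points. Curvature matters because it changes the variance of the order parameter, as in the Curie–Weiss model [11]. A cubic in $x$ with zero curvature at $\pm1$ is linear, so it cannot have opposite slopes there. A quartic can, which suggests

$$H=\tfrac12(\mathcal H_A+\mathcal H_B)-\frac\ell8(6x^2-x^4)+W+\text{const}. \tag{6}$$

Two steps turn this picture into a proof. First, a general Hamiltonian is not a function of $x$. We reduce it to one variable by averaging over Gaussians with covariance $G(x)$. A Hermite expansion, like those in low-degree testing bounds [12], controls the result.

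Second, correct local behavior does not exclude a spurious phase elsewhere. We remove such phases with the term $W$, a sum of boundedly many fourth powers of quadratic polynomials. Stabilizing a state by a nonlinear penalty is the idea behind generalized canonical ensembles [13].

At large separation the linear variable $y=e\cdot\phi/\sigma$ also records the label, at half the degree of $x$. Switching between the components with a cubic in $y$ leaves errors that vanish when $\sigma^4\gg N$. A linear switch needs $\sigma^2\gg N$. These are the two thresholds of Theorem 1.

In summary, the coalesced mixture with equal couplings is asymptotically a single octic model. This remains true after any coarse-graining, since total variation cannot increase under a map. Our results concern the distribution, and we have not solved the Wetterich flow of (6). The lower bounds are proved only in the symmetric phase. For $u_c<u<u_0(\alpha)$ and intermediate separations, we show only that the least degree lies between six and eight. We do not claim that sixteen is optimal.

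# Supplemental Material

## A. Gaussian form of the components

Throughout, $N$ is large and the constants $c,C>0$ do not depend on it. We use the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and three further standard facts [14,15]. For independent standard normal variables $\omega_i$,

$$\Pr\Big(\big|\textstyle\sum_i q_i(\omega_i^2-1)\big|>t\Big)\le2\exp\Big(-\dfrac{t^2}{4\sum_i q_i^2+4t\max_i|q_i|}\Big). \tag{S1}$$

For a polynomial $R(\omega)$ of degree at most $d$,

$$\|R\|_4\le3^{d/2}\|R\|_2,\qquad \|R\|_2^2=\sum_k\frac{\|\mathbb E\nabla^kR\|_{\rm HS}^2}{k!}. \tag{S2}$$

For a uniformly random unit vector $v$ and a matrix with $\|K\|\le1$,

$$\Pr\big(|v\cdot Kv-\tfrac1N\operatorname{Tr}K|>t\big)\le2e^{-cNt^2}. \tag{S3}$$

By monotonicity, (3) has a unique solution. It satisfies $m\le\max(1,u+g)$, so $\rho$ and $\mu$ are bounded. In the symmetric phase $m$ tends to the positive root of the limiting equation, so $c\le G_z\le C$ there.

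Let $\tau\asymp1$ be the empirical variance of the $\lambda_i$. Then

$$\mu\rho-1=\frac1{2N^2}\sum_{i,k}\frac{(\lambda_i-\lambda_k)^2}{(\lambda_i+m)(\lambda_k+m)}\ge\frac\tau{(1+m)^2}, \tag{S4}$$

so $\ell\asymp N$ for every $u$. Define $\ell_A=\frac14(\operatorname{Tr}M_AG_B-N)$, and define $\ell_B$ symmetrically. Expanding the traces in one eigenbasis and using (S3) with Minkowski's inequality gives

$$\ell_z=\ell+O_P(\sqrt N),\quad \operatorname{Tr}(K^A-K^B)^2=2N\tau+O_P(\sqrt N),\quad e\cdot M_ze=\mu+O_P(N^{-1/2}). \tag{S5}$$

Next we show that

$$\zeta\ge c\ \text{ in the symmetric phase},\qquad \zeta\ge cN^{-4}\ \text{ for every }u. \tag{S6}$$

The first bound is Jensen's inequality, since $\mathbb E_{\gamma_z}U_z=\frac g{2N}\operatorname{Tr}G_z^2\le C$.

For the second, let $X=|\phi-s_z|^2-N\rho$ under $\gamma_z$, and let $p=\Pr(|X|<1)$. By (S2) and Hölder's inequality, $\|X\|_1\ge\|X\|_2/9$. Since $X$ is centered, Cauchy–Schwarz shows that each sign has probability at least $1/324$. If $p\le1/648$, then $X$ clipped to $[-1,1]$ has variance at least $c$. The Poincaré inequality then gives

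$$c\le\mathbb E\big[|\nabla_\omega X|^2;\,|X|<1\big]\le C\sqrt p\,\operatorname{Tr}G_z^2\le C\sqrt p\,N^2 .$$

In either case $\zeta\ge e^{-g/4N}p\ge cN^{-4}$.

Finally, let $\psi$ be the part of $\phi$ orthogonal to $e$, and let $U_\perp=\frac g{4N}(|\psi|^2-N\rho)^2$. The function $t\mapsto e^{-gt^2/4N}$ is $CN^{-1/2}$-Lipschitz. In the symmetric phase, replacing $U_z$ by $U_\perp$ in (4) therefore costs $O(N^{-1/2})$ in $L^1$. Normalizing an approximant at most doubles its $L^1$ error. To prove $E_d\to0$ in that phase for $d\ge4$, it thus suffices to find $H_0$ of degree at most $d$ with

$$\int e^{-U_\perp}\,\big|e^{-H_0}-\gamma_A-\gamma_B\big|\to0. \tag{S7}$$

## B. Lower bounds

This section concerns the symmetric phase. A normalizable polynomial has even degree, so odd degrees need no separate treatment.

### 1. From total variation to derivatives

**Lemma 1.** *In any dimension, let $p_z\propto\gamma_ze^{-U_z}$ be probability densities. Assume that $\gamma_z$ is Gaussian, that $U_z\ge0$ is a polynomial of degree at most four, and that $\mathbb E_{\gamma_z}U_z\le C_0$. For a polynomial $H$ of degree at most $d$, put*

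$$h_z=-\log(p_z/2),\qquad \varepsilon=\big\|e^{-H}-\tfrac12(p_A+p_B)\big\|_1+\int\min(p_A,p_B).$$

*If $\varepsilon\le c$, then $\|H-h_z\|_{L^2(\gamma_z)}\le C\varepsilon$. The constants depend only on $d$ and $C_0$.*

*Proof.* Let $R=H-h_A$, so that $2e^{-H}=p_Ae^{-R}$. Splitting space according to whether $p_A\ge p_B$ gives $\mathbb E_{p_A}\min(1,|e^{-R}-1|)\le2\varepsilon$. Hence $\mathbb E_{p_A}\min(1,|R|)\le4\varepsilon$.

By (S2) and the Paley–Zygmund inequality, the event $|R|\ge\frac12\|R\|_{L^2(\gamma_A)}$ has $\gamma_A$-probability at least $2q$, for some $q=q(d)>0$. The event $U_A>C_0/q$ has $\gamma_A$-probability at most $q$. The first event therefore has $p_A$-probability at least $qe^{-C_0/q}$. This gives $\min(1,\frac12\|R\|_{L^2(\gamma_A)})\le C\varepsilon$. The same argument applies to $B$. ∎

Write $\langle R\rangle(x,y)$ for the average of $R$ under the Gaussian with covariance $G(x)$ and mean $y\sigma e$.

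**Lemma 2.** *If $\deg R\le d$, then $\langle R\rangle$ is a combination of monomials $x^iy^k$ with $2i+k\le d$, and*

$$|\partial_x^i\partial_y^k\langle R\rangle(1,1)|\le C_d\,\|R\|_{L^2(\gamma_A)}\,\|\Delta\|_{\rm HS}^i\,|v|^k,$$

*where $\Delta=G_A^{-1/2}(G_A-G_B)G_A^{-1/2}$ and $v=\sigma G_A^{-1/2}e$. The analogous bound holds at $(-1,-1)$, with $A$ and $B$ exchanged.*

*Proof.* The first claim is Wick's theorem. For the second, use coordinates in which $\gamma_A$ is standard. The heat equation gives $\partial_x\langle R\rangle=\frac14\langle\operatorname{Tr}\Delta\nabla^2R\rangle$, and translation gives $\partial_y\langle R\rangle=\langle v\cdot\nabla R\rangle$. The required derivative is thus $4^{-i}$ times the contraction of $\mathbb E\nabla^{2i+k}R$ with $\Delta^{\otimes i}\otimes v^{\otimes k}$. Apply Cauchy–Schwarz and (S2). ∎

We apply these lemmas with $p_z=P_z$. The eigenvalues $\nu_i$ of $M_AG_B$ lie in $[c,C]$, and $\sum_i(\nu_i-1)=4\ell_A\ge cN$. Hence $\sum_i(\nu_i-1)^2\asymp N$. It follows that $\|\Delta\|_{\rm HS}\le C\sqrt N$ and

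$$\int\min(P_A,P_B)\le\frac1\zeta\int\sqrt{\gamma_A\gamma_B}\le C\prod_i\Big(\frac{2\sqrt{\nu_i}}{1+\nu_i}\Big)^{1/2}\le Ce^{-cN}.$$

It therefore suffices to bound $\varepsilon$ from below, and we may assume that Lemma 1 applies.

Since $\operatorname{Tr}G(x)=N\rho$, direct calculation gives

$$\langle h_A\rangle(x,y)=h_0+\ell_A(1-x)+\frac g{2N}\operatorname{Tr}G(x)^2+(y-1)^2\Theta_A(x,y).$$

Here $\Theta_A$ is a polynomial with coefficients $O(\sigma^2+\sigma^4/N)$. The trace is even in $x$ because $G_A$ and $G_B$ have the same spectrum. The same formula, with the same constant $h_0$ and with $A$ replaced by $B$, holds for $\langle h_B\rangle(-x,-y)$. Define

$$F(x,y)=\tfrac12\big[\langle H\rangle(x,y)+\langle H\rangle(-x,-y)\big]-h_0-\frac g{2N}\operatorname{Tr}G(x)^2 .$$

For $d\ge4$, this polynomial contains only monomials $x^iy^k$ with $i+k$ even and $2i+k\le d$. With $\bar\ell=\frac12(\ell_A+\ell_B)$ and $\Theta=\frac12(\Theta_A+\Theta_B)$, the lemmas give

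$$F=\bar\ell(1-x)+(y-1)^2\Theta+\mathcal R,\qquad |\partial_x^i\partial_y^k\mathcal R(1,1)|\le C\varepsilon N^{i/2}\sigma^k. \tag{S8}$$

### 2. The obstruction at each degree

*Degree two.* Here $\nabla^4(H-h_A)=-\frac g{4N}\nabla^4|\phi|^4$, whose Hilbert–Schmidt norm is at least $2g$. Passing to standard Gaussian coordinates changes this norm by a bounded factor. Lemma 1 and (S2) give $\varepsilon\ge c$.

*Degree four.* Here $F$ is a polynomial in $y$ plus a combination of $xy$ and $x^2$. Consequently $\partial_xF=\partial_x^2F+\partial_x\partial_yF$ at $(1,1)$. By (S8),

$$\bar\ell\le C\varepsilon(N+\sigma\sqrt N).$$

Thus $\varepsilon\ge c$ when $\sigma=O(N^{1/2})$.

*Degree six.* Here $F/\bar\ell=f_0(y)+xf_1(y)+x^2f_2(y)$. The polynomials $f_0,f_1,f_2$ are even, odd and even, of degrees at most $6$, $3$ and $2$. Suppose $\sigma=O(N^{1/4})$. By (S8), the nine derivatives with $2i+k\le4$ at $(1,1)$ agree with those of $1-x$ up to $O(\varepsilon+N^{-1/2})$.

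Exact agreement is impossible. It would require constants $\beta,p,q$ with

$$f_2(1)=0,\qquad f_1+2f_2=-1+\beta(y-1)^3,\qquad f_0+f_1+f_2=(y-1)^5(py+q).$$

The even part of the second identity, evaluated at $y=1$, gives $\beta=-\frac14$. Its odd part then gives $f_1=-\frac14(y^3+3y)$. The odd part of the third identity is

$$f_1=q(y^5+10y^3+5y)-p(5y^5+10y^3+y).$$

This forces $q=5p$ and $f_1=8p(5y^3+3y)$, a contradiction.

The attainable derivatives thus form a fixed linear subspace of $\mathbb R^9$ that misses the target. Its distance from the target is positive, so $\varepsilon\ge c$. This completes the lower bounds of Theorem 1.

*Degree $8j$ at $s=0$.* Now $F$ is a polynomial of degree at most $2j$ in $x^2$, so it is annihilated by $(\frac1{2x}\partial_x)^{2j+1}$. At $x=1$ this operator is a fixed combination of derivatives of order at most $2j+1$, and its value on $1-x$ is nonzero. By (S8), $\bar\ell\le C\varepsilon N^{j+1/2}$. This is the lower bound in Theorem 2(a).

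### 3. Coarse-graining

Let $s=0$. Under $\gamma_z$, split $\phi$ into the independent parts $\phi'=\mathbb E[\phi\mid\Pi\phi]$ and $\phi''=\phi-\phi'$. The covariance of $\phi'$ is bounded and has rank $n$, so $|\phi|^2-|\phi''|^2$ has variance $O(n)$. By the Lipschitz bound in Section A, $e^{-U_z}$ is within $O(\sqrt{n/N})$ in $L^1(\gamma_z)$ of a function of $\phi''$ alone. Hence $\|\Pi P_z-\Pi\gamma_z\|_1\to0$, and we may work with $p_z=\Pi\gamma_z$.

Let $\nu_i\in[c,C]$ now be the eigenvalues of $(\Pi G_A\Pi^T)^{-1}\Pi G_B\Pi^T$, and put $J=\sum_i(\nu_i-1)^2/\nu_i$. The two relative entropies between $p_A$ and $p_B$ sum to $J/2$. The overlap tends to zero, so Pinsker's inequality gives $J\ge1$.

For a sextic $H$ on $\mathbb R^n$, the average $f(x)=\langle H\rangle$ is a cubic. It therefore obeys

$$f'(1)-f'(-1)=f''(1)+f''(-1).$$

By Lemmas 1 and 2, applied to the projected covariances, the left side is $-J/4+O(\varepsilon\sqrt J)$ and the right side is $O(\varepsilon J)$. Hence $\varepsilon\ge c$, which proves Theorem 2(c).

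## C. Construction at small separation

We treat two settings together.

- **(I)** $s=0$ and $u$ is arbitrary. Put $U=U_A=U_B$.
- **(II)** The phase is symmetric and $\sigma=O(N^{1/4})$. In this section only, put $U=0$ and $\zeta=1$.

Let $p_z=\gamma_ze^{-U}/\zeta$. For each $j\ge1$ we construct $H_0$ of degree $8j$ with

$$\frac1\zeta\int e^{-U}\big|e^{-H_0}-\gamma_A-\gamma_B\big|=O_P\big(N^{1/2-j}\log^{j+1/2}(2/\zeta)\big). \tag{S9}$$

By (S6), setting (I) gives the upper bounds of Theorem 2. Setting (II) gives (S7) at degree eight.

### 1. The Hamiltonian

Define the quadratic polynomials

$$\bar h=-\tfrac12\log(\gamma_A\gamma_B),\qquad x=\frac1{2\ell}\log\frac{\gamma_A}{\gamma_B}.$$

Let $T(x)=\sum_{k=0}^{2j}\binom{1/2}k(x^2-1)^k$. Near $\pm1$ we have $T(x)-|x|=O(|x^2-1|^{2j+1})$. For $|x|\ge1$, the sign of the Taylor remainder gives $T(x)\le|x|$. For $|x|\le1$, all terms after the first are nonpositive, so

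$$T(x)\le1-\tfrac12(1-x^2)-\tfrac18(1-x^2)^2\le|x|+\tfrac12(1-|x|)^3. \tag{S10}$$

Let $\gamma^t$ be the centered Gaussian with covariance $G(t)$. Its entropy is $S(t)=\frac12\log\det(2\pi G(t))+\frac N2$. Fix a small $\eta>0$ and a finite grid of points $t\in[-1+\eta,1-\eta]$. Put

$$w_*=\frac{\bar h-S(1)-\ell}N,\qquad w_t=\frac{\phi\cdot G(t)^{-1}\phi-\operatorname{Tr}G(t)^{-1}G(x)}{2N}.$$

These are quadratic polynomials in $\phi$, since $G(x)$ is affine in $x=x(\phi)$. The Hamiltonian is

$$H_0=\bar h-\ell T(x)+W,\qquad W=\Omega N\Big(w_*^{4j}+\sum_tw_t^{4j}\Big).$$

We will choose $\eta$, then the grid, then $\Omega$, all independently of $N$.

### 2. Concentration

Sample the eigenbases and then sample $\phi$ from $p_A$. Call $w$ *concentrated* if, under this joint law,

$$\Pr(|w|>r)\le C\zeta^{-1}e^{-cNr^2}\qquad(0\le r\le1).$$

Sums and bounded multiples of concentrated variables are concentrated. With $\varphi=\phi-\sigma e$, the following are concentrated.

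1. $(\varphi\cdot Q\varphi-\operatorname{Tr}QG_A)/N$, whenever $\|G_A^{1/2}QG_A^{1/2}\|\le C$. This follows from (S1) and $p_A\le\gamma_A/\zeta$.
2. $|\varphi|^2/N-\rho$. In (I) this follows from the factor $e^{-U}$, and in (II) from item 1.
3. $(\varphi\cdot M_B\varphi-\mu|\varphi|^2)/N$. This follows from (S3) and item 2, because $\varphi$ is independent of $K^B$.
4. In (II), the change in $\varphi\cdot Q\varphi/N$ when $\varphi$ is shifted by $\sigma e$ or $2\sigma e$, for $\|Q\|\le C$. This change is a centered Gaussian of variance $O(\sigma^2/N^2)$ plus a term $O(N^{-1/2})$.

It follows that $x-1$ is concentrated, with constants independent of $\eta$. So is $w_*$, because

$$\bar h=S(1)+\tfrac12(\varphi\cdot M_A\varphi-N)+\ell x .$$

Each $w_t$ is concentrated as well, because $G_A,G_B\le(2/\eta)G(t)$. The same statements hold under $p_B$, with $x+1$ in place of $x-1$.

### 3. The region near the components

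On $\{x>1-\eta\}$ we have $e^{-H_0}=\gamma_Ae^Z$, where

$$Z=\ell\,(T(x)-x)-W\le\tfrac\ell2(1-x)_+^3 .$$

Thus $Z\le C$ when $x\ge1-N^{-1/3}$, and $2Z\le\ell\eta(1-x)^2$ on the rest of the region. Choose $\eta$ small relative to the concentration constant of $x-1$. Then

$$\mathbb E\big[\max(1,e^{2Z});\,x>1-\eta\big]\le C+C\zeta^{-1}e^{-cN^{1/3}}\le C .$$

Let $Y=\min(1,|x-1|+|w_*|+\sum_t|w_t|)$. On this region,

$$|e^Z-1|\le CNY^{2j+1}\max(1,e^Z).$$

Concentration bounds every fixed $L^q$ norm of $Y$ by $C\sqrt{\log(2/\zeta)/N}$. By Cauchy–Schwarz and then Markov's inequality, $\int_{x>1-\eta}p_A|e^Z-1|$ obeys the bound in (S9).

The region $\{x<-1+\eta\}$ is treated in the same way using $p_B$. The remaining masses $p_A(x\le1-\eta)$ and $p_B(x\ge-1+\eta)$ are exponentially small.

### 4. Absence of a spurious phase

It remains to bound the mass of $e^{-H_0}$ on $\{|x|\le1-\eta\}$. Diagonalizing $G_A$ and $G_B$ simultaneously as quadratic forms writes $2S$ as a constant plus a sum of logarithms of affine functions. Hence $S''''\le0$, and $S$ lies below its cubic Hermite interpolant at $\pm1$. We have $S(-1)=S(1)$, $S'(1)=-\ell_A$ and $S'(-1)=\ell_B$. By (S5), uniformly on $[-1,1]$,

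$$S(t)\le S(1)+\tfrac\ell2(1-t^2)+O_P(\sqrt N). \tag{S11}$$

Let $t$ be the grid point nearest to $x$. The definition of $w_t$ gives

$$-\log\gamma^t=S(t)+Nw_t+S'(t)(x-t),\qquad |S'(t)|\le N/2\eta .$$

Combining this with (S10), (S11) and $1-t^2\ge\eta$ yields

$$H_0+\log\gamma^t\ge\frac{\ell\eta^2}8-C_\eta N|x-t|+\big(W-N|w_*|-N|w_t|\big)-O_P(\sqrt N).$$

Choose the grid so fine that $C_\eta N|x-t|\le\ell\eta^2/32$. Then choose $\Omega$ so large that the term in parentheses is at least $-\ell\eta^2/32$ for all $\phi$. With probability tending to one, $e^{-H_0}\le e^{-cN}\sum_t\gamma^t$ throughout the region. Together with (S6), this proves (S9).

## D. Constructions at large separation

Assume the symmetric phase and $\sigma/N^{1/4}\to\infty$. We fix the eigenbases in an event, of probability arbitrarily close to one, on which (S5) holds with fixed constants.

### 1. Three Hamiltonians

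Write $\phi=\sigma ye+\psi$. In this section, put

$$x=\frac{\psi\cdot(K^B-K^A)\psi}{4\ell},\qquad r=\frac{m|\psi|^2}N,\qquad r_0=m\rho\le1,$$

$$b_z=e\cdot K^z\psi,\qquad \theta=\tfrac\sigma2(y^2-1),\qquad \chi=\tfrac12(3y-y^3).$$

Let $h_1=\frac12\log\det(2\pi G_A)$, and define

$$\mathcal B=\tfrac\mu2\theta^2+\tfrac\theta2\big[(y+1)b_A+(y-1)b_B\big],$$

$$H_0=h_1+\tfrac14\psi\cdot(M_A+M_B)\psi+\ell\big[\Xi-\tfrac12(1+x^2)\big]+\mathcal B+W .$$

We use three choices, in which $\kappa$ is a small constant and $\Omega$ is a large one.

| Degree | $\Xi$ | $W$ | Further hypothesis |
|---|---|---|---|
| 4 | $\frac12(x-y)^2$ | $0$ | $\sigma/\sqrt N\to\infty$ |
| 6 | $(\frac12-\kappa)(x-\chi)^2+\kappa\big(xy-\frac{1+y^2}2\big)^2$ | $\kappa^{5/4}N(r-r_0)^3$ | $u\ge u_0(\alpha)$ |
| 8 | $\frac12(x-\chi)^2+\Omega(y^2-1)^4$ | $0$ | none |

Each $H_0$ is unchanged when $A$ and $B$ are exchanged and $e$ is replaced by $-e$. Also $\gamma_B(y\ge0)\to0$. To prove (S7), it therefore suffices to compare $e^{-H_0}$ with $\gamma_A$ on $\{y\ge0\}$. We work on this half-space from now on.

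Put $a=x-1$, $\delta=y-1$, $\xi=\sigma\delta$ and $b=b_A^2+b_B^2\le2Nr/m$. Then

$$\begin{aligned}H_0&=h_1+\tfrac12\psi\cdot M_A\psi+\ell(\Xi-\tfrac12a^2)+\mathcal B+W,\\ -\log\gamma_A&=h_1+\tfrac12\psi\cdot M_A\psi+\xi b_A+\tfrac12(e\cdot M_Ae)\xi^2 .\end{aligned} \tag{S12}$$

Since $\theta=\xi(1+y)/2$ and $\mu\ge m$,

$$\theta^2\ge\tfrac14\max(\xi^2,\sigma^2\delta^4),\qquad \mathcal B\ge\tfrac m4\theta^2-(2+\delta^2)\,b/m. \tag{S13}$$

Let $\mathcal T_L$ be the set on which $|\xi|$, $b$, $\sqrt N|a|$ and $\sqrt N|r-r_0|$ are all at most $L$. At degree four, $\Xi-\frac12a^2=-a\delta+\frac12\delta^2$. At degrees six and eight, it is $O(a^2|\delta|+|a|\delta^2+\delta^4)$ for small $\delta$. In all three cases, (S12) shows that $H_0+\log\gamma_A\to0$ uniformly on $\mathcal T_L$ for fixed $L$.

Let $\gamma^*$ be the Gaussian density proportional to $\exp(-\frac12\psi\cdot M_A\psi-m\xi^2/16)$. Under either $\gamma_A$ or $\gamma^*$, the covariance of $\psi$ is at most $1/m$ and differs from $G_A$ by a bounded matrix of rank at most two. Hence $\mathbb Ea=O(N^{-1/2})$ and $\mathbb Er=r_0+O(1/N)$. By (S1), both Gaussians give $\mathcal T_L$ mass tending to one as $L\to\infty$, uniformly in $N$.

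It remains to show that $e^{-H_0-U_\perp}$ has little mass outside $\mathcal T_L$. By Hölder's inequality, the following is enough:

**(∗)** Outside a set on which its integral tends to zero, $e^{-H_0-U_\perp}\le f\gamma$. Here $\gamma$ is $\gamma_A$ or $\gamma^*$, and $f$ is bounded in $L^p(\gamma)$ for some $p>1$, uniformly in $N$.

### 2. Degrees four and eight

At degree four, $\Xi-\frac12a^2\ge-|a\xi|/\sigma$. At degree eight, the inequality $0\le1-\chi=\frac12\delta^2(2+y)\le(y^2-1)^2$ gives

$$\Xi-\tfrac12a^2\ge-\frac{a^2}{2\Omega}+\frac\Omega2\delta^4 .$$

Fix a small $\eta>0$ and take $\Omega\ge1/\eta$. On $\{|\delta|\le\eta\}$, (S12) gives, for large $N$,

$$H_0+\log\gamma_A\ge-C\eta\,(\xi^2+b+Na^2).$$

We have $|a|\le C(1+r)$ and $U_\perp=gN(r-r_0)^2/4m^2$. Therefore $Na^2\le C\big(N\min(1,a^2)+U_\perp\big)$. For small $\eta$ it follows that

$$e^{-H_0-U_\perp}\le\gamma_A\exp\big(C\eta\,[\xi^2+b+N\min(1,a^2)]\big).$$

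By (S1), the last factor is bounded in $L^2(\gamma_A)$ once $\eta$ is small enough.

On $\{|\delta|>\eta\}$, use (S13), the bound $U_\perp\ge cNr^2-CN$, and Young's inequality. They give

$$H_0+U_\perp\ge c(\xi^2+Nr^2)+N(D\delta^4-C).$$

Here $D$ can be made arbitrarily large while $c$ and $C$ stay fixed. At degree four this is because $\sigma^2/N\to\infty$, and at degree eight we increase $\Omega$. Since $\int e^{-c(\xi^2+Nr^2)}d\phi\le e^{CN}$, this region has vanishing mass. This proves (∗).

Theorem 1(c) follows. Every sequence of separations has a subsequence on which $\sigma/N^{1/4}$ is bounded or tends to infinity. Combined with Section C, this proves Theorem 1(a).

### 3. Degree six

We choose $\kappa$ small and then $m$ large. Both choices depend only on $\alpha$, and $m\ge u$, so they define $u_0(\alpha)$. Here $c$ and $C$ depend only on $\alpha$ unless a subscript indicates otherwise. By the identity in (S4), $\ell\asymp N/m^2$, and hence $|a|\le1+Cmr$.

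The two expressions squared in $\Xi$ are

$$X_1=a+\tfrac12\delta^2(2+y),\qquad X_2=ay-\tfrac12\delta^2 .$$

They satisfy

$$X_1+(2+y)X_2=(1+y)^2a,\qquad yX_1-X_2=\tfrac12(1+y)^2\delta^2 .$$

For $y\ge0$ and $\kappa\le\frac14$, Cauchy–Schwarz therefore gives

$$\Xi\ge\frac\kappa{10}(1+y)^2(a^2+\delta^4).$$

If $(1+y)^2\ge5/\kappa$, this implies $\Xi\ge\frac12a^2$. Otherwise $X_1=a+O_\kappa(1)$. So there is $a_0=a_0(\kappa)$ such that $\Xi\ge(\frac12-2\kappa)a^2$ whenever $|a|>a_0$. Splitting $\Xi$ as $(1-\kappa)\Xi+\kappa\Xi$, we obtain

$$\tfrac12a^2-\Xi\le\Phi(a)-\frac{\kappa^2}{10}\delta^4,\qquad \Phi(a)=\begin{cases}(\frac12-\frac\kappa{20})a^2,&|a|\le a_0,\\ 3\kappa a^2,&|a|>a_0.\end{cases}$$

Young's inequality and $b\le2Nr/m$ give $\delta^2b/m\le\frac{\kappa^2}{10}\ell\delta^4+C_\kappa rb/m$. With (S12) and (S13), this yields

$$e^{-H_0}\le C_m\,\gamma^*\exp\big(\ell\Phi(a)+C_\kappa(1+r)b/m-W\big). \tag{S14}$$

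Suppose first that $r>\kappa^{-1/2}$. Then $W\ge\frac18\kappa^{3/4}Nr^2$, while the other two terms total at most $(C\kappa+C_\kappa m^{-2})Nr^2$. The exponent in (S14) is thus negative for small $\kappa$ and large $m$.

On $\{r\le\kappa^{-1/2}\}$, the exponential is at most the product of

$$f_1=e^{\ell\Phi(a)}\mathbf 1\{|a|\le Cm\kappa^{-1/2}\},\qquad f_2=e^{C_\kappa b/m},\qquad f_3=e^{\kappa^{5/4}N(r_0-r)_+^2}.$$

Under $\gamma^*$ we can write $\ell x=\sum_iq_i\omega_i^2$ with $|q_i|\le1/4m$. By (S4) and (S5), $2\sum_iq_i^2\le\ell(1+4/m)$ for large $N$. Then (S1) gives

$$\gamma^*\big(|a-\mathbb Ea|>t\big)\le2\exp\Big(-\frac{\ell t^2}{2+(8+t)/m}\Big).$$

For $t\le a_0+1$ and large $m$, the rate is at least $\frac12(1-\frac\kappa{40})\ell t^2$. For $t\le Cm\kappa^{-1/2}$, it is at least $c\kappa^{1/2}\ell t^2$. Take $p=1+\kappa/20$. For small $\kappa$,

$$p\big(\tfrac12-\tfrac\kappa{20}\big)<\tfrac12\big(1-\tfrac\kappa{40}\big),\qquad 3\kappa p<c\kappa^{1/2}.$$

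Since $\ell(\mathbb Ea)^2$ is bounded, $f_1$ is bounded in $L^p(\gamma^*)$.

Now take $q=\kappa^{-9/8}$. Each $b_z$ is a centered Gaussian of variance at most $1/m$, so $f_2$ is bounded in $L^q(\gamma^*)$ for large $m$. By (S1), $\gamma^*(|r-\mathbb Er|>t)\le2e^{-Nt^2/12}$ for $t\le2$. Hence $f_3$ is bounded in $L^q(\gamma^*)$ once $\kappa^{1/8}<1/12$.

Finally, $1/p+2/q<1$ for small $\kappa$. Hölder's inequality gives (∗), which completes Theorem 1(b).

## E. Many components

Let $z=1,\dots,n$ label the components and let $\pi_z$ be their weights. Changing the weights by $O(1/N)$, we may assume $\pi_z\ge1/2N$. Each component has its own $\rho_z$, $\mu_z$ and $M_z$. Define $t=(t_0,t_1,\dots,t_n)$ by

$$t_z=\frac{\mu_z|\phi|^2-\phi\cdot M_z\phi}{N(\mu_z\rho_z-1)},\qquad t_0=\frac{|\phi|^2}N-\sum_z\rho_zt_z .$$

Let $t^{(z)}$ be the point with $t_z=1$ and all other coordinates zero. Items 1–3 of Section C.2, together with (S4) and (S6), show that

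$$|t-t^{(z)}|=O_P\big(\sqrt{\log N/N}\big)\quad\text{under }P_z . \tag{S15}$$

We can write $-\log(\pi_zP_z)=NF_z(t)$, where $F_z$ is quadratic with bounded coefficients. For the constant term, note that $0\le K^z\le1$ places the partition function between two radial integrals of size $e^{O(N)}$.

Let $Q_z$ be the third-order Taylor polynomial of $F_z/t_z^4$ at $t^{(z)}$. Put

$$F^0=\sum_zt_z^4Q_z,\qquad \Psi=t_0^4+t_0^8+\sum_zt_z^4(1-t_z)^4+\Big(1-\sum_zt_z\Big)^4 .$$

The polynomial $F^0$ has degree at most seven and bounded coefficients. It agrees with $F_z$ through third order at each $t^{(z)}$.

The polynomial $\Psi$ vanishes only at the points $t^{(z)}$. Wherever $t^{(z)}$ is the nearest of these points,

$$\Psi\asymp|t-t^{(z)}|^4+|t-t^{(z)}|^8,$$

and hence $|F^0-F_z|\le C\Psi$. For a large constant $\Omega$, the polynomial $F=F^0+\Omega\Psi$ therefore satisfies

$$F_z\le F\le F_z+2\Omega\Psi$$

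on that region.

Let $H=NF(t(\phi))$, which has degree at most sixteen. The first inequality gives $e^{-H}\le P$ everywhere. The second, with (S15), gives $\int e^{-H}\to1$, because $N\Psi\to0$ in probability under each $P_z$. Thus

$$\|e^{-H}-P\|_1=1-\int e^{-H}\to0 .$$

Normalizing $e^{-H}$ proves Theorem 3. ∎
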